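\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Bp}{\boldsymbol{p}}
\newcommand{\Bq}{\boldsymbol{q}}
\newcommand{\Br}{\boldsymbol{r}}
\newcommand{\BV}{\boldsymbol{V}}
\newcommand{\Bl}{\boldsymbol{\lambda}}
\newcommand{\Bm}{\boldsymbol{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\st}{st}

\title{A Uniform Preconditioner with Area-Proportional Cost for Newton's Method in Total-Variation and Minimum-Surface Problems}
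\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tai, Winther, Zhang and Zheng proved that the Newton systems of the regularized Rudin--Osher--Fatemi model and of the minimum-surface model have a block diagonal preconditioner with uniformly bounded condition number. One of its blocks is the exact inverse of an elliptic operator with rough anisotropic coefficients, and the existence of a cheap, spectrally equivalent substitute was left as an assumption. We construct such a substitute by a randomized algorithm, in every dimension and with no regularity assumption on the iterate. It gives condition numbers at most $4.05/(1-\eps)$ in block diagonal form and $1/(1-\eps)$ in factorized form, for all mesh sizes, parameters and iterates. Up to logarithms, the setup on $N$ elements costs $N$ operations. An application costs $N(1+\beta^{-1/2}\|\nabla u_h\|_{L^1})$, where $u_h$ is the iterate and $\beta$ is the regularization parameter. For minimum surfaces this amounts to $N$ times the area of the graph of $u_h$. Hence, for fixed $\beta$ and data of bounded variation, every step of the energy-damped Newton method is solved in nearly linear time, uniformly in the penalization parameter. The proof rests on a general theorem for finite element matrices, in which the cost is governed by the mean of the square roots of the element anisotropy ratios instead of their maximum.
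\end{abstract}

\section{Introduction}

Removing noise from an image without blurring its edges is a basic problem of imaging, and the standard variational model for it is that of Rudin, Osher and Fatemi (ROF) \cite{ROF}. For data $f$ on a domain $\Omega\subset\mathbb{R}^d$, its regularized form asks for the minimizer of
\begin{equation}\label{eq:energy}
E_\beta(v)=\alpha\int_\Omega\sqrt{|\nabla v|^2+\beta}\,{\rm d}x+\frac12\int_\Omega(v-f)^2\,{\rm d}x ,
\end{equation}
with penalization parameter $\alpha>0$ and regularization parameter $0<\beta\le1$. When $\beta=1$ the first integral is the area of the graph of $v$, and \eqref{eq:energy} is the minimum-surface model.

Algorithms for such problems include the lagged diffusivity iteration \cite{VO}, the primal-dual Newton method \cite{CGM} and, recently, semi-smooth Newton methods \cite{BK}. All of them solve a large linear system at each step. Tai, Winther, Zhang and Zheng \cite{TWZZ} studied the Newton operator $\cA_h(\Br)$ of a three-field discretization, where $\Br$ is the current approximation of $\nabla u$. Using operator preconditioning \cite{MW}, they found a block diagonal $\cB_h(\Br)$ for which $\kappa(\cB_h\cA_h)$ is bounded independently of $\Br,\alpha,\beta$ and the mesh size $h$ \cite[Theorem 5.1]{TWZZ}. Applying $\cB_h$ requires an exact solve with the discretization $S$ of
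\[
v\mapsto v-\alpha\nabla\cdot(H(\Br)\nabla v),
\]
where $H$ is the Hessian of $\sqrt{|\cdot|^2+\beta}$. Such a solve is as expensive as the Newton system itself; see \eqref{eq:congr}. Their practical result \cite[Theorem 5.3]{TWZZ} therefore assumes an operator that is uniformly spectrally equivalent to $S^{-1}$. On the basis of experiments they expect algebraic multigrid to supply one.

The difficulty is that the eigenvalues of $H(\Br)$ have ratio $1+|\Br|^2/\beta$. Near an edge of the image this ratio is unbounded as $h\to0$, even for $\beta=1$, and nothing controls how the principal directions change between elements. We know of no multigrid theorem for such coefficients. On $N$ elements, classical nested dissection \cite{LRT} takes $O(N^{3/2})$ operations for $d=2$ and $O(N^2)$ for $d=3$. The closest earlier work is that of Boman, Hendrickson and Vavasis \cite{BHV}, who compare each element matrix with a graph Laplacian and then call a fast Laplacian solver \cite{ST}. If the comparison on the element $T$ has condition number $\rho_T^2$, their argument gives the cost $N\max_T\rho_T$, up to logarithms. For $\alpha=\beta=1$ and iterates of bounded area, this can be as large as $N^{1+2/(3d)}$ (Section~\ref{sec:ex}). Avron, Chen, Shklarski and Toledo \cite{ACST} keep the badly conditioned elements in the preconditioner and factor it. Their efficiency guarantee concerns the case in which there are no such elements.

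The aim of this paper is to prove the uniform bound of \cite{TWZZ} without the exact solve and without the assumption. We construct a symmetric operator $\widetilde S$ with $(1-\eps)S^{-1}\le\widetilde S\le S^{-1}$ for all $\Br,\alpha,\beta,h$. Up to logarithms, its setup cost is $N$ and its application cost is
\begin{equation}\label{eq:intro}
\sum_T\rho_T\le CN\int_\Omega\sqrt{1+|\Br|^2/\beta}\,{\rm d}x
\end{equation}
(Theorem~\ref{thm:main}). The first power of $\rho_T$ is essential. The integral in \eqref{eq:intro} is controlled by the energy, whereas higher moments of $\nabla u_h$ are not. It follows that, for fixed $\beta$, each energy-damped Newton step costs $O(N\log^{2+o(1)}N)$ operations per digit of accuracy, also for discontinuous data (Corollary~\ref{cor:newton}). To our knowledge this is the first nearly linear bound for these systems that needs no regularity of the iterates. The condition number is uniform as $\beta\to0$, but the bound on the application cost is not.

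The construction uses several known ideas. Scaling up a fixed low-stretch tree, sampling the remaining terms and eliminating vertices of low degree is the scheme of Koutis, Miller and Peng \cite{KMP} for Laplacians, which builds on \cite{ST}. Cohen et al.\ \cite{CKPPR} sample general rank-one terms, and analyze Laplacian solvers through $p$-th powers of stretches with $p>1/2$. Polynomial stabilization between levels goes back to Axelsson and Vassilevski \cite{AV}. Sums of square roots also govern accelerated coordinate descent \cite{AQRY}, a method that was combined with trees in \cite{LS}; it gives a randomized iteration, whereas MINRES needs a fixed symmetric operator. What we add is a recursion for non-Laplacian matrices at the endpoint $p=1/2$, a choice of tree adapted to the anisotropy, and the link \eqref{eq:intro} with the energy. The saddle point algebra in Lemma~\ref{lem:saddle} is known \cite{PP,SZ}.

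Sections~\ref{sec:model} and \ref{sec:fem} recall the model and its discretization and bound the Newton iterates. Section~\ref{sec:structure} studies the linear system. The preconditioners are built and analyzed in Section~\ref{sec:precond}. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} concludes.

\section{The model and the Newton algorithm}\label{sec:model}

Let $\Omega$ be a bounded Lipschitz polyhedral domain and let $f\in L^2(\Omega)$. We write $\langle\cdot,\cdot\rangle$ for $L^2$ products and duality pairings, $\|\cdot\|$ for the $L^2$ norm, and $|\Br|_\beta=(|\Br|^2+\beta)^{1/2}$. Inequalities between symmetric operators are inequalities between quadratic forms.

As in \cite{TWZZ}, the optimality condition for \eqref{eq:energy} is written as
\[
\alpha\Bp/|\Bp|_\beta-\Bl=0,\qquad u-\nabla\cdot\Bl=f,\qquad\nabla u-\Bp=0\quad\text{in }\Omega,
\]
with vanishing normal component of $\Bl$ on $\partial\Omega$. Newton's method for this system involves the derivative of $\Br\mapsto\Br/|\Br|_\beta$, which is
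\begin{equation}\label{eq:H}
H(\Br)=\frac1{|\Br|_\beta}\Big(I-\frac{\Br\Br^t}{|\Br|_\beta^2}\Big),\qquad
\frac{\beta}{|\Br|_\beta^3}\,I\le H(\Br)\le\frac1{|\Br|_\beta}\,I .
\end{equation}

\section{Finite element discretization}\label{sec:fem}

Let $\mathcal{T}_h$ be a shape-regular, quasi-uniform simplicial mesh with $N$ elements, whose diameters are comparable to $h$. Unless stated otherwise, constants $c,C$ depend only on $\Omega$ and the regularity constants of the mesh. Costs are counted in exact real arithmetic, with unit cost for an elementary operation or a random draw.

Let $U_h$ be the space of continuous piecewise linear functions. Let $\BV_h$ be the space of piecewise constant vector fields, identified with its dual through the $L^2$ product. Then $\nabla U_h\subset\BV_h$. Put $X_h=\BV_h\times U_h\times\BV_h$. For $\Br\in\BV_h$ set $\Theta=\alpha H(\Br)$, and define $\cA_h=\cA_h(\Br)$ and $S=S(\Br)$ by
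\begin{align*}
\langle\cA_h(\Bp,u,\Bl),(\Bq,v,\Bm)\rangle&=\langle\Theta\Bp,\Bq\rangle+\langle u,v\rangle+\langle\Bl,\nabla v-\Bq\rangle+\langle\nabla u-\Bp,\Bm\rangle,\\
\langle Su,v\rangle&=\langle u,v\rangle+\langle\Theta\nabla u,\nabla v\rangle .
\end{align*}
Given $x^n=(\Bp^n,u^n,\Bl^n)\in X_h$, the Newton correction $\delta x=(\delta\Bp,\delta u,\delta\Bl)$ solves
\begin{equation}\label{eq:newton}
\begin{split}
\langle\cA_h(\Bp^n)\delta x,(\Bq,v,\Bm)\rangle={}&\langle\Bl^n-\alpha\Bp^n/|\Bp^n|_\beta,\Bq\rangle+\langle f-u^n,v\rangle\\
&-\langle\Bl^n,\nabla v\rangle+\langle\Bp^n-\nabla u^n,\Bm\rangle
\end{split}
\end{equation}
for all $(\Bq,v,\Bm)\in X_h$, and $x^{n+1}=x^n+\theta^n\delta x$. We call the iteration \emph{energy-damped} if $\Bp^0=\nabla u^0$ and the step lengths $\theta^n>0$ are chosen so that $E_\beta(u^{n+1})\le E_\beta(u^n)$. Let $Q_h$ be the $L^2$ projection onto $U_h$.

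\begin{lem}[Area of the iterates]\label{lem:iter}
If $\Bp^0=\nabla u^0$, then $\Bp^n=\nabla u^n$ for all $n$, and every sufficiently small $\theta^n$ gives $E_\beta(u^{n+1})\le E_\beta(u^n)$. An energy-damped iteration satisfies
\begin{equation}\label{eq:F}
\int_\Omega|\Bp^n|_\beta\le\sqrt\beta\,|\Omega|+CF,\qquad
F=\begin{cases}\|f\|^2/\alpha&\text{if }u^0=0,\\ |f|_{BV}&\text{if }f\in BV(\Omega)\text{ and }u^0=Q_hf.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
Suppose that $\Bp^n=\nabla u^n$. Testing \eqref{eq:newton} with $(0,0,\Bm)$ gives $\delta\Bp=\nabla\delta u$, so $\Bp^{n+1}=\nabla u^{n+1}$. Testing with $(\nabla v,v,0)$ gives $S\,\delta u=-E_\beta'(u^n)$ on $U_h$. Thus $\delta u$ is zero or a descent direction.

For $v\in U_h$ we have $\|v-f\|^2=\|v-Q_hf\|^2+\|Q_hf-f\|^2$. Hence $E_\beta(u^n)\le E_\beta(u^0)$ implies
\[
\int_\Omega|\nabla u^n|_\beta\le\sqrt\beta\,|\Omega|+\|\nabla u^0\|_{L^1}+\frac1{2\alpha}\|u^0-Q_hf\|^2 .
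\]
This settles the first case. For the second we use two standard facts. On quasi-uniform meshes, $Q_h$ is uniformly bounded in $L^1$ \cite{DDW}. There is also an $L^1$-bounded quasi-interpolation $\Pi_h$ into $U_h$ with
\[
\|f-\Pi_hf\|_{L^1}+h\|\nabla\Pi_hf\|_{L^1}\le Ch|f|_{BV};
\]
see \cite{EG} for $f\in W^{1,1}$, and pass to $BV$ by strict approximation. The inverse inequality now gives
\[
\|\nabla Q_hf\|_{L^1}\le\|\nabla\Pi_hf\|_{L^1}+Ch^{-1}\|Q_h(f-\Pi_hf)\|_{L^1}\le C|f|_{BV}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:inexact}
The bound \eqref{eq:F} uses only $\Bp^n=\nabla u^n$ and the monotonicity of the energy. It remains valid for inexact solves if one sets $\Bp^{n+1}=\nabla u^{n+1}$ and rejects steps that increase the energy. The experiments in \cite{TWZZ} use a line search on the residual instead. Theorem~\ref{thm:main} below holds for every $\Br$, however it was produced.
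\end{rem}

\section{Structure of the linear system for the Newton algorithm}\label{sec:structure}

We first compare $S$ with a graph Laplacian, element by element. Let $\cN$ be a finite index set and let $o\notin\cN$ be an additional vertex, with the convention $x_o=0$ for $x\in\mathbb{R}^{\cN}$. A \emph{grounded Laplacian} is a symmetric matrix $L$ with
\[
x^tLx=\sum_{g=\{a,b\}}w_g(x_a-x_b)^2,\qquad w_g>0,
\]
where $g$ runs over the edges of a multigraph on $\cN\cup\{o\}$. It is positive definite exactly when the multigraph is connected. If the multigraph is a tree on $\cN\cup\{o\}$, we call $L$ a \emph{tree matrix}.

In the nodal basis, $S=\sum_TK_T$, where $K_T$ represents $\int_T(v^2+\Theta\nabla v\cdot\nabla v)$. Let $y_T$ be the value of $|\Br|_\beta$ on $T$, and define
\begin{equation}\label{eq:rho}
\rho_T=\Big(\frac{h^2+\alpha/y_T}{h^2+\alpha\beta/y_T^3}\Big)^{1/2}\ge1,\qquad W(\Br)=\sum_{T\in\mathcal{T}_h}\rho_T .
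\end{equation}

\begin{lem}[Element comparison]\label{lem:element}
There are explicit grounded Laplacians $L_T$, supported on the vertices of $T$, with $L_T\le K_T\le C\rho_T^2L_T$.
\end{lem}

\begin{proof}
For a linear function $v$ with vertex values $v_0,\dots,v_d$, put $|v|^2=\sum_av_a^2$ and $[v]^2=\sum_{a<b}(v_a-v_b)^2$. Then $[v]^2\le(d+1)|v|^2$. By scaling, there are $c_0,C_0>0$, computable from the mesh, such that
\[
c_0h^d|v|^2\le\int_Tv^2\le C_0h^d|v|^2,\qquad c_0h^{d-2}[v]^2\le\int_T|\nabla v|^2\le C_0h^{d-2}[v]^2 .
\]
Let $L_T$ represent the form
\[
\frac{c_0}{d+2}\Big(h^d|v|^2+h^{d-2}\big(h^2+\alpha\beta/y_T^3\big)[v]^2\Big).
\]
Both inequalities follow from \eqref{eq:H}, with $C=(d+2)C_0/c_0$.
\end{proof}

\begin{lem}[Total anisotropy]\label{lem:W}
Put $R=\alpha^{1/3}h^{-2/3}$. For every $\Br\in\BV_h$,
\begin{align}
W(\Br)&\le CN\beta^{-1/2}\int_\Omega|\Br|_\beta\le CN\big(1+\beta^{-1/2}\|\Br\|_{L^1}\big),\label{eq:W1}\\
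W(\Br)&\le CN\Big(1+\|\Br\|_{L^1}+\beta^{-1/2}\int_{\{|\Br|<R\}}|\Br|\Big),\label{eq:W2}\\
W(\Br)&\le N\big(1+\beta^{-1/6}R\big).\label{eq:W3}
\end{align}
\end{lem}

\begin{proof}
Since $y_T^2\ge\beta$, dropping $h^2$ from both terms of the quotient in \eqref{eq:rho} does not decrease it. Thus $\rho_T\le y_T/\sqrt\beta$, and $|T|\ge c/N$ gives \eqref{eq:W1}. If $|\Br|\ge R$ on $T$, then $\rho_T^2\le1+R^3/y_T\le1+|\Br|^2$. Using this bound on those elements and the previous one on the others gives \eqref{eq:W2}. Finally, $h^2+\alpha\beta/y_T^3\ge h^{4/3}(\alpha\beta)^{1/3}/y_T$ by the weighted arithmetic-geometric mean inequality. Hence $\rho_T^2\le1+\beta^{-1/3}R^2$, which gives \eqref{eq:W3}.
\end{proof}

By \eqref{eq:W2}, elements that carry a sharp jump cause no dependence on $\beta$.

We next reduce the saddle point problem to $S$. Define $Y:X_h\to X_h$ by
\[
Y(\Bp,u,\Bl)=(\Bp-\Theta^{-1}\Bl,\;u,\;\Theta^{-1}\Bl-\nabla u).
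\]
Its inverse is $(\Bq,v,\Bm)\mapsto(\Bq+\Bm+\nabla v,\,v,\,\Theta(\Bm+\nabla v))$. The inverse and its adjoint $Y^{-*}$ are applied in $O(N)$ operations. Expanding the quadratic forms shows that
\begin{equation}\label{eq:congr}
\cA_h=Y^*\diag(\Theta,S,-\Theta)\,Y .
\end{equation}
Given a symmetric $\widetilde S:U_h^*\to U_h$, set
\begin{equation}\label{eq:prec}
\widetilde\cB_h=\diag(\Theta^{-1},\widetilde S,\Theta),\qquad
\widehat\cB_h=Y^{-1}\diag(\Theta^{-1},\widetilde S,\Theta^{-1})\,Y^{-*}.
\end{equation}
The first operator is the inexact preconditioner of \cite{TWZZ}, and it equals $\cB_h$ when $\widetilde S=S^{-1}$. The second is of the type studied in \cite{PP}. Below, $\kappa$ is the ratio of the largest to the smallest modulus of an eigenvalue. The constant in the next lemma is that of Sogn and Zulehner \cite{SZ}. We include the short proof.

\begin{lem}[Reduction to the elliptic block]\label{lem:saddle}
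If $(1-\eps)S^{-1}\le\widetilde S\le S^{-1}$ with $0\le\eps<1$, then both operators in \eqref{eq:prec} are positive definite. Moreover,
\[
\kappa(\widetilde\cB_h\cA_h)\le\frac{\cos(\pi/7)}{(1-\eps)\cos(3\pi/7)}<\frac{4.05}{1-\eps},
\]
and the spectrum of $\widehat\cB_h\cA_h$ lies in $\{-1\}\cup[1-\eps,1]$.
\end{lem}

\begin{proof}
Positivity is clear. By \eqref{eq:congr}, $\widehat\cB_h\cA_h=Y^{-1}\diag(I,\widetilde SS,-I)Y$, which proves the last claim.

Let $(\Bp,u,\Bl)$ be an eigenvector of $\cB_h\cA_h$ with eigenvalue $t$. Then
\[
\Bl=(1-t)\Theta\Bp,\qquad\nabla u=(1+t-t^2)\Bp,\qquad\|u\|^2+\langle\Bl,\nabla u\rangle=t\langle Su,u\rangle .
\]
Put $\chi_0(t)=(t-1)(t^2-t-1)$ and $\chi_1(t)=t^3-t^2-2t+1$. If $u=0$, then $\Bp\ne0$ and $\chi_0(t)=0$. Otherwise normalize $\langle Su,u\rangle=1$ and put $\sigma=\langle\Theta\nabla u,\nabla u\rangle\in[0,1)$. Multiplying the third equation by $1+t-t^2$ gives $(1-\sigma)\chi_0(t)+\sigma\chi_1(t)=0$. In both cases $\chi_0(t)\chi_1(t)\le0$. The roots of $\chi_1$ are $2\cos(j\pi/7)$ for $j=1,3,5$, so
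\[
t\in\big[2\cos\tfrac{5\pi}7,\tfrac{1-\sqrt5}2\big]\cup\big[2\cos\tfrac{3\pi}7,1\big]\cup\big[\tfrac{1+\sqrt5}2,2\cos\tfrac\pi7\big].
\]
In particular $2\cos(3\pi/7)\le|t|\le2\cos(\pi/7)$. In matrix form, $\widetilde\cB_h\cA_h$ is similar to $P^t\cB_h^{1/2}\cA_h\cB_h^{1/2}P$ with $P=\cB_h^{-1/2}\widetilde\cB_h^{1/2}$. The singular values of $P$ lie in $[\sqrt{1-\eps},1]$, and the bound on $\kappa$ follows.
\end{proof}

\section{Robust preconditioners}\label{sec:precond}

It remains to construct $\widetilde S$. The first two subsections are purely algebraic. In them, constants depend only on a sparsity bound $q$, and $\nu=|\cN|$. Throughout, $\eps\in(0,1/2]$ is an accuracy and $\zeta\in(0,1/2]$ is a failure probability.

\subsection{A tree matrix plus sparse rank-one terms}

The first lemma is the usual partial factorization of a tree; compare \cite{KMP,ST}.

\begin{lem}[Elimination]\label{lem:elim}
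Let $G$ be a tree matrix on $\cN$ and let $\cC\subset\cN$. In $O(\nu)$ operations one finds a set $\cN'$ with $\cC\subset\cN'\subset\cN$ and $|\cN'|\le2|\cC|$, a tree matrix $G'$ on $\cN'$, a positive diagonal matrix $\Delta$ and an invertible matrix $U$ such that
\begin{equation}\label{eq:elim}
G+D=U^t\diag(\Delta,G'+D)\,U
\end{equation}
for every symmetric $D$ supported on $\cN'$. Both $U^{-1}$ and $U^{-t}$ are applied in $O(\nu)$ operations, and $z^tG'z=\min\{x^tGx:x|_{\cN'}=z\}$.
\end{lem}

\begin{proof}
Suppose that $i\in\cN\setminus\cC$ has exactly two neighbors $a,b$, with edge weights $w_a,w_b$. Then
\[
w_a(x_i-x_a)^2+w_b(x_i-x_b)^2=(w_a+w_b)\Big(x_i-\frac{w_ax_a+w_bx_b}{w_a+w_b}\Big)^2+\frac{w_aw_b}{w_a+w_b}(x_a-x_b)^2 .
\]
Define $(Ux)_i$ as the expression in large parentheses and put $\Delta_{ii}=w_a+w_b$. Replace $i$ and its edges by the edge $\{a,b\}$ with the weight shown. A leaf is treated by putting $w_b=0$. The remaining graph is again a tree.

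Continue until every remaining vertex outside $\cC\cup\{o\}$ has degree at least three. Let $\cN'$ be the remaining indices, and put $(Ux)_i=x_i$ for $i\in\cN'$. In the elimination order, $U$ is unit triangular with at most three entries per row. This gives \eqref{eq:elim}, the costs and the minimum property. If $\cN'\ne\emptyset$, summing the degrees of the final tree gives $2|\cN'|\ge3(|\cN'|-|\cC|)+|\cC|$, that is, $|\cN'|\le2|\cC|$.
\end{proof}

The second lemma is a matrix Chernoff bound. We use the following consequence of Lieb's theorem \cite[Corollary 3.3]{Tropp}. If $Z$ is a fixed and $X$ a bounded random symmetric matrix, then
\begin{equation}\label{eq:lieb}
\EE\tr\exp(Z+X)\le\tr\exp\big(Z+\log\EE e^{X}\big).
\end{equation}

\begin{lem}[Sampling]\label{lem:sample}
Let $G$ be positive definite of order $\nu$, and let $s>0$ and $0<\eta<1$. Let $X=\sum_i\xi_iz_iz_i^t$, with fixed vectors $z_i$ and independent $\xi_i\in\{0,1\}$. Suppose that $z_i^tG^{-1}z_i\le1/s$ whenever $\xi_i$ is not deterministic. Then, with probability at least $1-2\nu e^{-\eta s/2}$,
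\[
(1-\eta)\,\EE X-\tfrac12G\le X\le2\,\EE X+\tfrac\eta2G .
\]
\end{lem}

\begin{proof}
Deterministic terms satisfy both inequalities without the multiples of $G$, so we may discard them. Put $v_i=\sqrt s\,G^{-1/2}z_i$, $\pi_i=\EE\xi_i$ and $\bar X=\sum_i\xi_iv_iv_i^t$. Then $|v_i|\le1$. For real $\theta$, convexity gives
\[
\log\big(1+\pi_i(e^{\theta|v_i|^2}-1)\big)\le\pi_i(e^\theta-1)|v_i|^2 .
\]
This says that $\log\EE\exp(\theta\xi_iv_iv_i^t)\le(e^\theta-1)\pi_iv_iv_i^t$. Apply \eqref{eq:lieb} to one term at a time and use the monotonicity of $\tr\exp$. We obtain
\[
\EE\tr\exp\big(\theta\bar X-(e^\theta-1)\EE\bar X\big)\le\nu .
\]
By Markov's inequality, $\theta\bar X\le(e^\theta-1)\EE\bar X+\frac{\eta s}2I$ except with probability at most $\nu e^{-\eta s/2}$. Take $\theta=1$ and $\theta=-\eta$, and use $e-1\le2$ and $(1-e^{-\eta})/\eta\ge1-\eta$. Since $\bar X=sG^{-1/2}XG^{-1/2}$, the claim follows.
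\end{proof}

\begin{thm}\label{thm:tree}
Let $A=G+\sum_{i=1}^ma_ia_i^t$, where $G$ is a tree matrix on $\cN$ and each $a_i\ne0$ has at most $q$ nonzero entries. Let numbers $\tau_i\ge a_i^tG^{-1}a_i$ be given, and put
\[
\Phi=1+\nu+m+\sum_{i=1}^m\sqrt{\tau_i}.
\]
In $O((\nu+m)\log\Phi)$ expected operations one can construct a symmetric linear operator $B$ such that $(1-\eps)A^{-1}\le B\le A^{-1}$ with probability at least $1-\zeta$. Each application of $B$ costs $O(\Phi\log^{3/2}(\Phi/\zeta)\log(1/\eps))$ operations.
\end{thm}

\begin{proof}
Fix
\[
J=\lceil2\log_2\Phi\rceil,\qquad\eta=\frac1{2J+3},\qquad s=\frac2\eta\log\frac{4\nu J}\zeta,\qquad\gamma=\frac{1+\eta}{1-\eta}=1+\frac1{J+1}.
\]

\emph{Step 1: a nested sample.} Put $\pi_{0,i}=1$, and $\pi_{j,i}=\min(1,s\tau_i4^{-j})$ for $1\le j\le J$. Start from $\cI_0=\{1,\dots,m\}$. For $j<J$, obtain $\cI_{j+1}$ by keeping each $i\in\cI_j$ independently with probability $\pi_{j+1,i}/\pi_{j,i}$. Set $\cI_{J+1}=\emptyset$ and
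\[
D_j=4^{-j}\sum_{i\in\cI_j}\pi_{j,i}^{-1}a_ia_i^t .
\]
Thus $A=G+D_0$ and $D_{J+1}=0$. For $y>0$, splitting at $2^j=y$ gives $\sum_{j\ge1}\min(2^j,y^22^{-j})\le4y$. Therefore
\[
\EE\sum_{j=0}^J2^j|\cI_j|=\sum_{i=1}^m\sum_{j=0}^J2^j\pi_{j,i}\le m+4\sum_{i=1}^m\sqrt{s\tau_i}\le4\sqrt s\,\Phi .
\]
We repeat the whole sampling until
\begin{equation}\label{eq:size}
\sum_{j=0}^J2^j|\cI_j|\le8\sqrt s\,\Phi .
\end{equation}
Each trial is accepted with probability at least $1/2$.

\emph{Step 2: comparison of consecutive levels.} Consider one trial, and condition on $\cI_j$ with $j<J$. The conditional mean of $D_{j+1}$ is $D_j/4$. A term that is not deterministic has $\pi_{j+1,i}<1$, so that $4^{-j-1}\pi_{j+1,i}^{-1}\tau_i=1/s$. By Lemma~\ref{lem:sample} and a union bound,
\begin{equation}\label{eq:good}
\tfrac{1-\eta}4D_j-\tfrac12G\le D_{j+1}\le\tfrac12D_j+\tfrac\eta2G,\qquad0\le j<J,
\end{equation}
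except with probability at most $2\nu Je^{-\eta s/2}=\zeta/2$. For the accepted trial the failure probability is at most $\zeta$. In Steps 2--5 we assume \eqref{eq:good}.

We have $D_0\le(\sum_i\tau_i)G\le\Phi^2G\le2^JG$. Iterating the upper bound in \eqref{eq:good} gives $D_J\le2^{-J}D_0+\eta G\le2G$. This estimate for $j=J$, and \eqref{eq:good} for $j<J$, show that
\begin{equation}\label{eq:chain}
\tfrac{1-\eta}4(G+D_j)\le G+D_{j+1}\le(1+\eta)(G+D_j),\qquad0\le j\le J .
\end{equation}

\emph{Step 3: reduction of the dimension.} Put $\cN_0=\cN$ and $G_0=G$. For $0\le j\le J$, apply Lemma~\ref{lem:elim} to $G_j$, with $\cC$ the union of the supports of the $a_i$, $i\in\cI_{j+1}$. This set lies in $\cN_j$ because the samples are nested. Call the output $\cN_{j+1},G_{j+1},\Delta_j,U_j$. Then $|\cN_j|\le2q|\cI_j|$ for $j\ge1$, and $\cN_{J+1}=\emptyset$. On $\cN_j$ define
\[
A_j=G_j+D_j,\qquad M_j=G_j+D_{j+1}=U_j^t\diag(\Delta_j,A_{j+1})\,U_j .
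\]
Both $D_j$ and $D_{j+1}$ are supported on $\cN_j$. Minimizing the quadratic forms in \eqref{eq:chain} over the entries outside $\cN_j$ therefore gives
\begin{equation}\label{eq:chain2}
\tfrac{1-\eta}4A_j\le M_j\le(1+\eta)A_j .
\end{equation}

\emph{Step 4: the recursion.} Let $B_{J+1}$ be the empty matrix and let $\kappa_{J+1}=1$. For $j=J,\dots,0$ define
\begin{align*}
b_j&=\frac1{4\gamma\kappa_{j+1}},&Z_j&=\frac{1-\eta}4\,U_j^{-1}\diag(\Delta_j^{-1},B_{j+1})\,U_j^{-t},\\
\kappa_j&=\frac{(1+b_j)^2}{4b_j},&B_j&=\frac4{(1+b_j)^2}\big((1+b_j)Z_j-Z_jA_jZ_j\big).
\end{align*}
All $B_j$ are symmetric, $\kappa_j\ge1$ and $b_j\le1/4$. We claim that
\begin{equation}\label{eq:induct}
\kappa_j^{-1}A_j^{-1}\le B_j\le A_j^{-1}.
\end{equation}
This is vacuous for $j=J+1$. If it holds for $j+1$, then $\kappa_{j+1}^{-1}M_j^{-1}\le\frac4{1-\eta}Z_j\le M_j^{-1}$. By \eqref{eq:chain2}, the spectrum of $Z_jA_j$ lies in $[b_j,1]$. Now $B_jA_j=\varphi(Z_jA_j)$, where
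\[
\varphi(t)=\frac{4t(1+b_j-t)}{(1+b_j)^2}
\]
maps $[b_j,1]$ onto $[\kappa_j^{-1},1]$. This proves \eqref{eq:induct}.

The quadratic polynomial cancels the factor $4$ in \eqref{eq:chain2} exactly:
\[
\kappa_j=\frac1{4b_j}+\frac12+\frac{b_j}4\le\gamma\kappa_{j+1}+1 .
\]
Since $\gamma^{J+1}\le e$, it follows that $\kappa_0\le e(J+2)$.

\emph{Step 5: the final accuracy.} Let $\psi$ be the Chebyshev polynomial of degree $k=\lceil\frac12\sqrt{\kappa_0}\log(4/\eps)\rceil$ for the interval $[\kappa_0^{-1},1]$, normalized by $\psi(0)=1$. On this interval
\[
|\psi|\le2\Big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Big)^k\le\frac\eps2 .
\]
Define
\[
B=(1+\eps/2)^{-1}\big(I-\psi(B_0A)\big)A^{-1}.
\]
Because $\psi(0)=1$, this is a polynomial in $B_0A$ multiplied by $B_0$. It is symmetric, and it is applied with $O(k)$ products by $B_0$ and $A$. Since $A_0=A$, the spectrum of $BA$ lies in $[1-\eps,1]$.

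\emph{Step 6: the cost.} A sampling trial costs $O(J(m+1))$, and at most two trials are needed on average. The eliminations cost $O(J(\nu+m))$. This gives the setup bound.

An application of $B_j$ uses two applications of $B_{j+1}$ and $O(|\cN_j|+|\cI_j|)$ further operations. The recursion stops at the first empty $\cN_j$. By \eqref{eq:size}, an application of $B_0$ costs
\[
O\Big(\nu+\sum_{j=0}^J2^j|\cI_j|\Big)=O(\sqrt s\,\Phi).
\]
Finally, $\sqrt s=O(\log(\Phi/\zeta))$ and $k=O(\log^{1/2}(\Phi)\log(1/\eps))$.
\end{proof}

\subsection{Sums of element matrices}

We now choose the tree. In a graph with positive edge lengths, the \emph{stretch} $\st(g)$ of an edge $g$ with respect to a spanning tree is the tree distance between its endpoints divided by its length. Abraham and Neiman \cite{AN} proved that every such connected graph, with $n$ vertices and $m$ edges, has a spanning tree with
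\begin{equation}\label{eq:AN}
\sum_g\st(g)=O(m\log n\log\log n),
\end{equation}
and that this tree can be found in $O(m\log n\log\log n)$ time.

\begin{thm}\label{thm:elements}
Let $A=\sum_{e=1}^NK_e$ be positive definite, where each $K_e$ is symmetric and supported on at most $q$ indices. Suppose that grounded Laplacians $L_e$ on the same indices and numbers $\rho_e\ge1$ are given, with $L_e\le K_e\le\rho_e^2L_e$. Put
\[
W=\sum_{e=1}^N\rho_e,\qquad\Lambda=\log(16W/\zeta).
\]
In $O(N\Lambda\log\Lambda)$ expected operations one can construct a symmetric linear operator $B$ such that $(1-\eps)A^{-1}\le B\le A^{-1}$ with probability at least $1-\zeta$. Each application of $B$ costs $O(W\Lambda^2(\log\Lambda)^{1/2}\log(1/\eps))$ operations.
\end{thm}

\begin{proof}
We have $\nu\le qN$, and we may assume that each $L_e$ has at most $q^2$ edges. Let $\Gamma$ be the multigraph formed by all these edges, keeping edges of different elements distinct. Give the edge $g$ the length $1/w_g$. The multigraph is connected, since $A\le\max_e\rho_e^2\sum_eL_e$.

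Put $\mu_e=\lceil N\rho_e/W\rceil$, so that $\sum_e\mu_e\le2N$. Replace each edge $g=\{a,b\}$ of $L_e$ by $\mu_e$ paths from $a$ to $b$. Each path has a new middle vertex and two edges of length $1/(2w_g)$. The result is a simple connected graph with $O(N)$ edges. Compute a spanning tree of it that satisfies \eqref{eq:AN}.

In this tree, delete the middle vertices of degree one, and replace each middle vertex of degree two by its original edge. This gives a spanning tree of $\Gamma$ with the same distances between vertices of $\Gamma$. By the triangle inequality, $\st(g)$ is at most the mean stretch of the two edges of any path that replaced $g$. Let $\sigma_e$ be the sum of $\st(g)$ over the edges of $L_e$. Since $W\ge N$, we obtain
\begin{equation}\label{eq:weighted}
\sum_e\rho_e\sigma_e\le\frac WN\sum_e\mu_e\sigma_e=O(W\Lambda\log\Lambda).
\end{equation}
All $\sigma_e$ are computed in $O(N\Lambda)$ operations from distances to the root and lowest common ancestors.

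Let $G$ be the matrix of this tree, with the original weights. Then $G=\sum_eG_e$, where $G_e\le L_e$ consists of the tree edges that belong to $L_e$. In a tree, effective resistance equals distance, so $\tr(G^{-1}L_e)=\sigma_e$; see \cite{SW}. Each $K_e-G_e$ is positive semidefinite. A Cholesky factorization writes it as a sum of at most $q$ nonzero terms $a_ia_i^t$, each with at most $q$ nonzero entries in $a_i$. For each of them,
\[
a_i^tG^{-1}a_i\le\tr(G^{-1}K_e)\le\rho_e^2\sigma_e=:\tau_i .
\]
Thus $A=G+\sum_ia_ia_i^t$ with at most $qN$ terms. By the Cauchy--Schwarz inequality and \eqref{eq:weighted},
\[
\sum_i\sqrt{\tau_i}\le q\sum_e\rho_e\sqrt{\sigma_e}\le q\,W^{1/2}\Big(\sum_e\rho_e\sigma_e\Big)^{1/2}=O\big(W(\Lambda\log\Lambda)^{1/2}\big).
\]
Hence $\Phi=O(W(\Lambda\log\Lambda)^{1/2})$ and $\log(\Phi/\zeta)=O(\Lambda)$. Theorem~\ref{thm:tree} completes the proof.
\end{proof}

\subsection{The Newton systems}

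We can now state the main result.

\begin{thm}\label{thm:main}
Let $\alpha>0$, $0<\beta\le1$ and $\Br\in\BV_h$ be arbitrary, and put $\Lambda=\log(16W(\Br)/\zeta)$. A randomized algorithm with expected cost at most $CN\Lambda\log\Lambda$ constructs a symmetric linear operator $\widetilde S:U_h^*\to U_h$ with the following properties.
\begin{enumerate}
\item[(i)] An application of $\widetilde S$, $\widetilde\cB_h$ or $\widehat\cB_h$ costs at most
\[
C\,W(\Br)\,\Lambda^2(\log\Lambda)^{1/2}\log(1/\eps)
\]
operations. Here $W(\Br)\le CN(1+\beta^{-1/2}\|\Br\|_{L^1})$, and \eqref{eq:W2} and \eqref{eq:W3} also hold.
\item[(ii)] With probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
(1-\eps)S^{-1}\le\widetilde S\le S^{-1},\qquad
\kappa(\widetilde\cB_h\cA_h)<\frac{4.05}{1-\eps},\qquad
\kappa(\widehat\cB_h\cA_h)\le\frac1{1-\eps}.
\end{equation}
\item[(iii)] On the event \eqref{eq:main}, for every right-hand side, $k\ge1$ steps of MINRES with $\widehat\cB_h$ multiply the residual norm induced by $\widehat\cB_h$ by at most $2\eps^{k-1}$.
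\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:element}, Theorem~\ref{thm:elements} applies to $S$ with $q=d+1$ and $\rho_e=C\rho_T$. Let $\widetilde S$ be the resulting operator. The other factors in \eqref{eq:prec} cost $O(N)$, so (i) follows with Lemma~\ref{lem:W}. Lemma~\ref{lem:saddle} gives (ii). For (iii), recall that MINRES minimizes the stated norm over all residual polynomials of degree at most $k$ with value $1$ at the origin. The polynomial $(1+t)(1-t)^{k-1}$ is bounded by $2\eps^{k-1}$ on $\{-1\}\cup[1-\eps,1]$.
\end{proof}

The first estimate in \eqref{eq:main} is the hypothesis of \cite[Theorem 5.3]{TWZZ}, with $c_{1,s}=1-\eps$ and $c_{2,s}=1$. Along the Newton iteration, the cost can be bounded in terms of the data alone.

\begin{cor}\label{cor:newton}
Consider an energy-damped Newton iteration started as in \eqref{eq:F}, and put
\[
N_\beta=N\big(1+\beta^{-1/2}F\big),\qquad\Lambda=\log(16N_\beta/\zeta).
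\]
At every step, with probability at least $1-\zeta$, the system \eqref{eq:newton} is solved to relative residual $\eps$, in the norm of Theorem~\ref{thm:main}(iii). The expected cost, setup included, is at most
\[
C\,N_\beta\,\Lambda^2(\log\Lambda)^{1/2}\log(1/\eps).
\]
In particular, fix $\beta$ and $f\in BV(\Omega)\cap L^2(\Omega)$, and take $u^0=Q_hf$ and $\zeta=1/N$. Then the cost of a step is
\[
O\big(N\log^2N\,(\log\log N)^{1/2}\log(1/\eps)\big),
\]
with a constant independent of $h$, $\alpha$ and the step. This includes the minimum-surface problem.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:iter}, Remark~\ref{rem:inexact} and the first inequality in \eqref{eq:W1}, $W(\Bp^n)\le CN_\beta$. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and a fresh random sample, and take two MINRES steps from zero.
\end{proof}

\section{An example}\label{sec:ex}

The following example shows that bounded area does not make $S$ equivalent to any isotropic operator, such as the lagged diffusivity operator.

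Let $\Omega=(0,1)^2$ and $\alpha=\beta=1$. Take the uniform mesh of right triangles with spacing $h=k^{-3}$, where $k\ge2$ is an integer. Let $u_h=\min(k^2x_1,1)$ and $\Br=\nabla u_h$. Then $\|\Br\|_{L^1}=1$. In the strip $0<x_1<k^{-2}$, which is $k$ cells wide, we have $H(\Br)=\diag(y^{-3},y^{-1})$ with $y=(1+k^4)^{1/2}$.

Define $v_1,v_2\in U_h$ by
\[
v_1(ih,jh)=(-1)^i,\qquad v_2(ih,jh)=(-1)^{i+j}\qquad\text{for }i<k,
\]
and by zero values for $i\ge k$. Both vanish outside the strip. We have $\partial_2v_1=0$, while $|\partial_2v_2|=2/h$ on the first $k-1$ columns of cells. Hence
\[
\langle Sv_1,v_1\rangle\le5k^{-2},\qquad\langle Sv_2,v_2\rangle\ge ck^2 .
\]
On every element, $\int_T|\nabla v_2|^2\le C\int_T|\nabla v_1|^2$ and $\int_Tv_2^2\le C\int_Tv_1^2$. Let $P$ be any positive definite operator with a form $\int_\Omega(a|\nabla v|^2+bv^2)$, where $a,b\ge0$ are piecewise constant scalars. Then $\langle Pv_2,v_2\rangle\le C\langle Pv_1,v_1\rangle$, and so
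\[
\kappa(P^{-1}S)\ge ck^4=ch^{-4/3}.
\]
Correspondingly, $\rho_T$ is comparable to $h^{-2/3}$ in the strip. The bound $N\max_T\rho_T$ is thus of order $N^{4/3}$, and the same ramp gives $N^{1+2/(3d)}$ in dimension $d$. In contrast, $W(\Br)\le CN$. Since $|\Br|$ takes only the values $0$ and $R$, estimate \eqref{eq:W2} shows that here $W(\Br)\le CN$ holds uniformly for all $0<\beta\le1$.

\section{Conclusions}\label{sec:concl}

We have shown that the Newton systems of the regularized ROF and minimum-surface models have positive definite preconditioners with condition number arbitrarily close to one, without exact elliptic solves and without a spectral equivalence assumption. Their cost is controlled by the area term of the energy, and it is nearly linear in $N$ for every fixed $\beta$.

The results have three limits. First, for general $\Br$ the bound on the application cost grows as $\beta\to0$, and we do not remove this dependence. On general graphs, the linear systems of isotropic total-variation minimization are as hard as arbitrary sparse linear systems \cite{KZ}. Second, we bound the cost of each Newton step, not the number of steps. Third, the analysis is in exact arithmetic and concerns the operator constructed here. We report no numerical experiments, and we do not decide whether the classical algebraic multigrid method used in \cite{TWZZ} satisfies the same estimates.

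\end{document}
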